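# PEEL: Feature Selection in High-Dimensional Function-on-Function Regressions without Irrepresentable Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection guarantees for high-dimensional functional regression typically rest on irrepresentable or restricted eigenvalue conditions on the predictors. We show that a functional response can replace these conditions, and we determine exactly when it does. In a Gaussian model, we ask of each inactive feature only that its maximal correlation with the active ones be at most $\sqrt{1-\delta}$. The active features then split into two classes, defined by the covariance operators of their contributions to the response. The *free* features are recovered without false positives by a polynomial-time procedure, PEEL, uniformly over all such designs with $\log p=o(n)$. For small $\delta$, no method recovers any of the *entangled* features uniformly, whatever the sample size. With a scalar response, all features are entangled as soon as two are active. With a functional response and randomly drawn surfaces, none is. A single modulus gives finite-sample upper and lower bounds on the margin $\delta$ that selection requires. For finite-rank surfaces with no entangled feature, the optimal margin is of order $\log p/n$ in the ultra high-dimensional regime. When the surfaces have independent ranges, it is attained with $O(\log\log n)$ convex programs.

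## 1. Introduction

The success of a sparse regression method usually depends on how the predictors are correlated. Support recovery by the Lasso and the group Lasso requires an irrepresentable condition (Zhao and Yu, 2006; Bach, 2008), and their fast error rates are proved under restricted eigenvalue conditions (Bickel et al., 2009). Both conditions concern many predictors at once, and both are hard to believe for data such as the activation curves of neighbouring brain voxels.

Functional data analysis has inherited these conditions. For scalar responses, Roche (2023) uses restricted eigenvalues of projected designs. Guo, Li and Hsing (2023) prove selection consistency under a functional irrepresentable condition, and this line of work continues in Guo, Li and Du (2026) and arXiv:2612.26656. For functional responses, Qi and Luo (2018) study prediction with many predictors, and Cai et al. (2022) study selection among a fixed number of them.

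Boschi et al. (2023) introduce FAStEN, an adaptive group Elastic Net for function-on-function regression, and two aspects of their paper motivate ours. First, they state selection consistency for exponentially many features with no condition linking inactive features to active ones. This allows an inactive copy of an active feature, so no data-driven method can be consistent in that generality. We ask how much of the statement can be saved. Second, they suggest that features poorly represented by the functional principal components (FPCs) of the response are unlikely to matter. A version of this suggestion answers our question.

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$, where

$$
Y(t)=\sum_{j=1}^p\int_{\mathcal S}B_j(t,s)X_j(s)\,ds+\epsilon(t),\qquad t\in\mathcal T. \tag{1}
$$

We identify each square-integrable surface $B_j$ with a Hilbert–Schmidt operator. The active set $S=\{j:B_j\neq0\}$ has $p_0\ge1$ elements, and we assume $B_jX_j\ne0$ for $j\in S$. The features are centred and jointly Gaussian, with covariance operators $\Gamma_j$ of trace at most $1$. The error is centred, Gaussian and independent of the features, with unknown covariance $\Sigma$ of trace at most $\sigma^2$. Throughout, $3\le n\le p$ and, for all positive results, $\log p\le cn$. The letters $c,C$ denote positive absolute constants unless stated otherwise.

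Let $C_j=B_j\Gamma_jB_j^*$ be the covariance operator of the contribution of feature $j$. We call a nonempty set $J\subset S$ **entangled** if every $C_j$, $j\in J$, is bounded by a multiple of $\sum_{i\in J\setminus j}C_i$. An active feature is **free** if it belongs to no entangled set. Our main result, Theorem 3, says that the free features are exactly those that can be selected regardless of the other features, provided each inactive feature keeps some distance from the active ones.

Our starting point comes from array processing. When the coefficient matrix of a noiseless multi-response model has full row rank, the MUSIC algorithm identifies the support by checking which columns of the design lie in the signal subspace (Schmidt, 1986; Feng and Bresler, 1996). Recursive, rank-aware and augmented versions are due to Mosher and Leahy (1999), Davies and Eldar (2012), Kim et al. (2012) and Lee et al. (2012). Lee et al. also analyse noise, for finite matrices and with the signal subspace estimated under white noise. To our knowledge, the necessary and sufficient condition, its validity for infinite-dimensional features and unknown error covariance, and the optimal margin are new.

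Section 2 describes the method and Section 3 gives the main theorems. Section 4 discusses implementation, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Representing the features by the response

Write $F=\sum_jB_jX_j$ for the noiseless response. Suppose that feature $j$ alone moves the response in some direction $w$. Then $\langle F,w\rangle=\langle X_j,B_j^*w\rangle$, so a score of $X_j$ coincides with a score of $F$. An inactive feature that keeps its distance from the active ones has no such score. Once $j$ is found we can adjust for it, and this may expose another feature.

The comparison must be between *scores*. Expanding the features in the *eigenfunctions* of the response, as supervised FAStEN does, can lose a feature entirely. If $X_1=z\phi$ and $Y=(z+e)\psi$ with $\phi\perp\psi$, then $X_1$ has no component along the only FPC of $Y$.

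For a sample of curves $Z_1,\dots,Z_n$, let $\mathbf Z$ be the operator $h\mapsto n^{-1/2}(\langle Z_i,h\rangle)_{i\le n}\in\mathbb R^n$. Its left singular vectors are the FPC score vectors of the sample. Model (1) becomes

$$
\mathbf Y=\mathbf F+\mathbf E,\qquad \mathbf F=\sum_j\mathbf X_jB_j^* .
$$

We write $\mathbf X_Tv=\sum_{i\in T}\mathbf X_iv_i$ and $\langle X_T,v\rangle=\sum_{i\in T}\langle X_i,v_i\rangle$. The Hilbert–Schmidt, operator and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$.

### 2.2 PEEL algorithm

Given an estimate $\hat{\mathbf F}$ of $\mathbf F$, a level $\eta>0$, a set $T$ and a feature $j\notin T$, define

$$
D(j\mid T)=\inf_{u,v,w:\ \mathbf X_ju\ne0}\frac{\|\mathbf X_ju-\hat{\mathbf F}w-\mathbf X_Tv\|^2+\eta\,(\|u\|^2+\|v\|^2+\|w\|^2)}{\|\mathbf X_ju\|^2}. \tag{2}
$$

This measures how well the best-represented score of feature $j$ is reproduced by the fitted response and the features in $T$.

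> **Algorithm 1 (PEEL).** Input: $\hat{\mathbf F}$, $\eta$ and a margin $\delta$.
>
> 1. Set $T=\emptyset$.
> 2. While some $j\notin T$ has $D(j\mid T)\le\delta/10$, add one such $j$ to $T$.
> 3. Return $\hat S=T$.

The algorithm uses only fitted curves. The fit that produced them may have selected entirely wrong features.

### 2.3 Fitting the response

**A first fit.** Let $\hat B$ minimize the unweighted, untruncated FAStEN objective

$$
\tfrac12\Big\|\mathbf Y-\sum_j\mathbf X_jB_j^*\Big\|_2^2+\sum_j\Big(\lambda_1\|B_j\|_2+\tfrac{\lambda_2}{2}\|B_j\|_2^2\Big), \tag{3}
$$

and set $\hat{\mathbf F}=\sum_j\mathbf X_j\hat B_j^*$. The usual slow-rate argument (Bühlmann and van de Geer, 2011) needs no condition on the design.

**Proposition 1.** *If $\lambda_1\ge5\sigma\sqrt{\log p/n}$, then with probability at least $1-1/p-e^{-cn}$,*

$$
\|\hat{\mathbf F}-\mathbf F\|_2^2\le\sum_{j\in S}\big(4\lambda_1\|B_j\|_2+\lambda_2\|B_j\|_2^2\big).
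$$

**An adaptive fit.** A faster rate results from penalizing only what the response does not represent. Let $V_j\subset\mathbb R^n$ be the span of the first $L$ score vectors of feature $j$, and let $P_j$ project on it. Start from $\hat{\mathbf F}_0=0$. Given $\hat{\mathbf F}_t$, let $H_t$ project on its first $K$ score vectors, or on all of them if there are fewer. Set $\hat{\mathbf F}_{t+1}=\sum_j\hat f_j$, where the operators $\hat f_j:\mathbb L^2(\mathcal T)\to V_j$ minimize

$$
\Big\|\mathbf Y-\sum_jf_j\Big\|_2^2+2\mu\sum_j\|(I-H_t)f_j\|_* . \tag{4}
$$

We say that the surfaces have **$\rho$-independent ranges**, with $\rho>0$, if

$$
\Big\|\sum_{j\in S}y_j\Big\|^2\ge\rho\sum_{j\in S}\|y_j\|^2\quad\text{for all }y_j\in\operatorname{range}(B_j).
$$

Let $\beta_L=\|\sum_{j\in S}(I-P_j)\mathbf X_jB_j^*\|_2$ be the truncation error.

**Theorem 2.** *Suppose that the ranges are $\rho$-independent and $K\ge\sum_{j\in S}\min(L,\operatorname{rank}B_j)$. Set $\mu=\sigma(\sqrt L+\sqrt{6\log p})/\sqrt n$. For every realization of the features, with probability at least $1-1/p$,*

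$$
\|\hat{\mathbf F}_t-\mathbf F\|_2\le33\big(\beta_L+\mu\sqrt{K/\rho}\big)\qquad\text{for all }t\ge\log_2\log_2(2+\|\mathbf F\|_2/\mu).
$$

The constant $\rho$ depends only on the surfaces, and it takes the place of the restricted eigenvalue. With a scalar response, by contrast, there are designs on which coordinate-separable penalties cannot improve on the slow rate (Zhang et al., 2017). Penalties weighted by an estimated signal subspace were proposed for finite matrices by Zheng et al. (2012) and Ye et al. (2015); see also Petrosyan et al. (2023). We know of no comparable error bound for them.

## 3. Oracle properties

We use two conditions.

**A.** There are $0<\kappa_0\le1\le\kappa_1$ such that, for all $u=(u_j)_{j\in S}$,

$$
\kappa_0\sum_{j\in S}\mathbb E\langle X_j,u_j\rangle^2\le\mathbb E\langle X_S,u\rangle^2\le\kappa_1\sum_{j\in S}\mathbb E\langle X_j,u_j\rangle^2 .
$$

**B.** There is a margin $\delta\in(0,1]$ such that, for each $j\notin S$ and all $u,v$,

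$$
\mathbb E\big(\langle X_j,u\rangle-\langle X_S,v\rangle\big)^2\ge\delta\,\mathbb E\langle X_j,u\rangle^2 .
$$

Condition **A** concerns the active features only and corresponds to Condition F of Boschi et al. (2023). Its upper bound always holds with $\kappa_1=p_0$, and PEEL does not need its lower bound. Condition **B** treats the inactive features one at a time. They may be arbitrarily dependent, and two of them together may reproduce every active feature.

An *active model* consists of the law of $X_S$, the surfaces and $\Sigma$. A *design* places the active features at some positions among $p$ and fills the other positions with inactive features. For a given active model, $\mathcal D(p,\delta)$ denotes the set of all designs satisfying **B**.

A union of entangled sets is entangled. Hence $S$ is the disjoint union of the set $S_{free}$ of free features and a largest entangled set $S_{ent}$, and either may be empty. Entangled sets play the role that stopping sets play in erasure decoding (Di et al., 2002).

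**Theorem 3 (dichotomy).** *Fix an active model satisfying **A**.*

*(i) Let $\delta\in(0,1]$ and $\log p=o(n)$. Run PEEL on the fit (3), with $\lambda_1=(\log p/n)^{1/3}$, $0\le\lambda_2\le4\lambda_1$ and $\eta=(\log p/n)^{1/4}$. Then*

$$
\inf_{\mathcal D(p,\delta)}\mathbb P\big[S_{free}\subset\hat S\subset S\big]\to1 .
$$

*(ii) If $S_{ent}\ne\emptyset$, there is $\delta_0>0$ such that, for every $n$, every $p\ge2p_0$ and every selector, even one that knows the active model,*

$$
\inf_{\mathcal D(p,\delta_0)}\mathbb P\big[\hat S\subset S\text{ and }\hat S\cap S_{ent}\ne\emptyset\big]\le\frac1{\lfloor p/p_0\rfloor}.
$$

*In particular, exact selection is uniformly possible for every fixed $\delta>0$ if and only if no set is entangled. In that case PEEL achieves it.*

Part (i) assumes no smoothness of the surfaces, no eigenvalue spacing and no bound on their ranks. On the event $\hat S=S$, any refit on the selected features equals the corresponding oracle estimator.

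Both parts have finite-sample versions, which allow $p_0$ to grow and $\delta$ to shrink. Write $C_J=\sum_{i\in J}C_i$. For nonempty $J\subset S$ and $\eta\ge0$, define

$$
\Omega_J(\eta)=\min_{j\in J}\ \inf_{w:\ \langle w,C_jw\rangle>0}\frac{\langle w,C_{J\setminus j}w\rangle+\eta\|w\|^2}{\langle w,C_jw\rangle},\qquad\Omega(\eta)=\max_{J:\ J\cap S_{free}\ne\emptyset}\Omega_J(\eta),
$$

with $\max\emptyset=0$. A set $J$ is entangled exactly when $\Omega_J(0)>0$. Each $\Omega_J$ is an infimum of increasing affine functions, so $\Omega_J(\eta)\downarrow\Omega_J(0)$ as $\eta\downarrow0$. Therefore $\Omega(\eta)\downarrow0$. Let $M=1+\|\sum_jB_jB_j^*\|_{op}$.

**Theorem 4 (sufficient margin).** *Assume **B**, the upper bound in **A**, and $\eta\ge CMp_0/n$. With probability at least $1-e^{-cn}$, the following holds for every $\hat{\mathbf F}$ with $\|\hat{\mathbf F}-\mathbf F\|_2^2\le\eta$. PEEL returns $\hat S\subset S$. If moreover*

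$$
\delta\ge320(\kappa_1+M)\,\Omega(\eta),
$$

*then $S_{free}\subset\hat S$.*

For the converse, let $(e_k)$ be a complete orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_k$, and let $G_F$ be the covariance operator of $F$. Put $\mathcal I(0)=0$ and, with the convention $0/0=0$,

$$
\mathcal I(\eta)=\sum_k\sigma_k^{-1}\big\langle e_k,\ \eta G_F(G_F+\eta)^{-1}e_k\big\rangle,\qquad\eta>0 .
$$

**Theorem 5 (necessary margin).** *Assume **A** and $N=\lfloor p/p_0\rfloor\ge2$. Let $J\subset S$ be nonempty, $\eta\ge0$ and*

$$
0<\delta\le\kappa_0\,\frac{\Omega_J(\eta)}{1+\Omega_J(\eta)} .
$$

*Then every selector satisfies*

$$
\sup_{\mathcal D(p,\delta)}\mathbb P[\hat S\ne S]\ge1-\frac{n\,\mathcal I(\eta)+\log2}{\log N}.
$$

Thus the same modulus governs both directions. The theorem also shows that the range $\log p=o(n)$ in Theorem 3 cannot be enlarged when $\sum_k\langle e_k,G_Fe_k\rangle/\sigma_k<\infty$. Indeed, $\mathcal I(\eta)\to0$ as $\eta\to0$ by dominated convergence, while $\Omega_J(\eta)>0$ for $\eta>0$. So if $\log p/n$ stays bounded away from zero, selection fails at some fixed margin.

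For finite-rank surfaces, the two bounds match up to a truncation term. Let $\xi_{j1}\ge\xi_{j2}\ge\cdots$ be the eigenvalues of $\Gamma_j$.

**Corollary 6 (optimal margin).** *Fix an active model satisfying **A**, with finite-rank surfaces and no entangled set. Let $\log p=o(n)$. The constants below depend on the active model.*

*(i) Suppose that $\operatorname{range}(B_j)\subset\operatorname{range}(\Sigma^{1/2})$ for all $j$ and that $\delta\le c\log p/n$. Then, for large $n$, every selector errs with probability at least $1/2$ on some design in $\mathcal D(p,\delta)$.*

*(ii) Suppose that $\xi_{j\ell}=O(\ell^{-\alpha})$ for $j\in S$, with $\alpha>1$, and that*

$$
\delta\ge C\big(\log p/n+n^{-\alpha/(\alpha+1)}\big).
$$

*Then PEEL, with a suitable fit and level $\eta$, returns $S$ with probability tending to one, uniformly over $\mathcal D(p,\delta)$. If these eigenvalues decay geometrically, $\delta\ge C\log p/n$ suffices.*

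*(iii) If the ranges are linearly independent, the fit in (ii) can be taken to be $O(\log\log n)$ rounds of (4).*

Under the assumptions of both (i) and (ii), the optimal margin is therefore of order $\log p/n$ whenever $\log p\ge n^{1/(\alpha+1)}$. Under geometric decay, this holds for all $p\ge n$.

The results also cover growing $p_0$. With $\rho$-independent ranges,

$$
\Omega(\eta)\le\frac{\eta}{\rho\min_{j\in S}\|C_j\|_{op}}. \tag{5}
$$

Suppose that $\kappa_1$, $M$, $\sigma$, $1/\rho$, the ranks and the numbers $1/\|C_j\|_{op}$ stay bounded. Theorems 2 and 4 then give exact selection once $\delta$ exceeds a multiple of $p_0(L+\log p)/n+\beta_L^2$.

Obozinski et al. (2011) showed that a multivariate response lowers the sample size needed by the group Lasso when an irrepresentable condition holds. The results above show that a sufficiently rich response makes that condition unnecessary.

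## 4. Implementation specifics

**Computational cost.** Let $G_j=\mathbf X_j\mathbf X_j^*$ and $R_T=\eta(\eta I+\hat{\mathbf F}\hat{\mathbf F}^*+\sum_{i\in T}G_i)^{-1}$. Minimizing (2) over $(v,w)$ gives

$$
D(j\mid T)=\inf_{z\in\mathbb R^n}\frac{z^\top(G_j^{1/2}R_TG_j^{1/2}+\eta I)z}{z^\top G_jz}.
$$

This is an $n\times n$ generalized eigenvalue problem. Given the Gram matrices, PEEL costs $O(p\,p_0n^3)$ operations on the event of Theorem 4.

Problems (3) and (4) are finite-dimensional convex programs, because projecting on the spans of the observed curves does not increase their objectives. The minimum in (4) is attained, since its objective is a coercive function of a linear image of the variables. Solving it to accuracy $\mu^2$ is enough for Theorem 2.

**Stopping criteria.** When no set is entangled, the margin need not be known. At each step, add the feature with the smallest $D(j\mid T)$, and stop as soon as

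$$
r(T)=\min_U\big\{\|\hat{\mathbf F}-\mathbf X_TU\|_2^2+\eta\|U\|_2^2\big\}\le\sqrt\eta .
$$

Theorem 3(i) remains true for this version (Appendix B.6), which uses no knowledge of the model.

**Selection of $K$ and $L$.** If the response is $K$-dimensional, at most $K$ features are free. To see this, start from $J=S$ and repeatedly remove a feature for which $\operatorname{range}(C_j)$ is not contained in the sum of the other ranges. Each removal lowers the dimension of the sum of the remaining ranges, and what is left at the end is entangled or empty. Hence truncating the response to $K<p_0$ fixed basis functions either erases an active feature or creates an entangled set. The level $L$ only has to make the fit accurate.

## 5. Examples

By Douglas (1966), $C_j$ is bounded by a multiple of $C_{J\setminus j}$ exactly when $\operatorname{range}(C_j^{1/2})\subset\operatorname{range}(C_{J\setminus j}^{1/2})$. Entanglement is thus a property of operator ranges.

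**Scalar responses.** The $C_j$ are positive numbers, so $S$ is entangled whenever $p_0\ge2$.

**Different shapes, onsets or smoothness.** All features are free in each of the following cases.

- The surfaces have finite rank and independent ranges. Sums of product-form Gaussian bumps with distinct centres in $t$ are an example.
- The contributions $B_jX_j$ start at distinct times. In each $J$, take $w$ supported where only the earliest one is present.
- The $C_j$ share an eigenbasis and have eigenvalues $k^{-a_j}$ with distinct $a_j$. In each $J$, the roughest contribution is not dominated by the others, although all the ranges have the same closure.

**Random surfaces.** Let $(\Upsilon_k)$ be an orthonormal system, and let $\Xi_{j\ell}$ be the eigenfunctions of $\Gamma_j$. With independent random signs $g_{jk\ell}$ and $\gamma_1,\gamma_2>1/2$, set

$$
B_j(t,s)=\sum_{k,\ell}g_{jk\ell}\,k^{-\gamma_1}\ell^{-\gamma_2}\,\Upsilon_k(t)\,\Xi_{j\ell}(s),\qquad j\in S .
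$$

These surfaces may be as smooth as one likes, as in Condition C of Boschi et al. (2023).

**Proposition 7.** *Almost surely, all features are free. Moreover, for $\eta,\varepsilon\in(0,1]$, with probability at least $1-\varepsilon$,*

$$
\Omega(\eta)\le\frac{4^{\gamma_1}p_0^2\,\eta^{1/(2\gamma_1)}}{\varepsilon\min_{j\in S}\xi_{j1}} .
$$

Suppose that $\sigma$ and the numbers $1/\xi_{j1}$ stay bounded. Proposition 1 and Theorem 4 then allow $p_0$, $1/\delta$ and $\log p$ all to grow like a small power of $n$. The design may be chosen by an adversary who has seen the surfaces.

**A design with no restricted eigenvalue.** Let $z_j,z_j'$, $j=1,2,3$, be independent standard normal variables, and let $\phi_j$ be orthonormal. Take active features $X_j=z_j\phi_1$ and $F=\sum_jz_j\psi_j$, with linearly independent $\psi_j$. Add the two inactive features

$$
X_\pm=6^{-1/2}\sum_{j=1}^3(z_j\pm z_j')\phi_j .
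$$

Condition **B** holds with $\delta=1/2$. Yet $X_++X_-$ determines $F$, so the smallest exact model consists of the two inactive features. What singles out $S$ is that it has a positive margin and no entangled subset. An arbitrarily small independent perturbation of the three scores of $X_+$ makes $S$ the only exact support. PEEL returns $S$ with probability tending to one, uniformly in the size of the perturbation.

## 6. Conclusions

We have characterized the features of a function-on-function regression that can be selected under a margin condition alone, and shown that they can be found in polynomial time. The deciding property belongs to the contributions that the active features make to the response.

Some questions remain. For infinite-rank surfaces, Theorems 4 and 5 evaluate the modulus at different arguments, so the optimal rate is not determined. We have not shown that the dependence on $p_0$ is optimal. For finite-rank surfaces with dependent ranges, our proof of Corollary 6(ii) uses an exhaustive search. Finally, we assumed Gaussian, fully observed curves, and we have not studied the method numerically.

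## Appendix A. Algorithmic results

### A.1 Concentration

Let $Z$ be a centred Gaussian element of a separable Hilbert space, with covariance $G$. Gaussian concentration gives

$$
\mathbb P\Big[\|Z\|>\sqrt{\operatorname{tr}G}+\sqrt{2x\|G\|_{op}}\Big]\le e^{-x}. \tag{6}
$$

Let $\hat G$ be the uncentred sample covariance of $n$ independent copies of $Z$, and let $\bar r=\operatorname{tr}G/\|G\|_{op}$. Koltchinskii and Lounici (2017) show that, for $x\ge1$, with probability at least $1-e^{-x}$,

$$
\|\hat G-G\|_{op}\le C\|G\|_{op}\max\big\{\sqrt{\bar r/n},\ \bar r/n,\ \sqrt{x/n},\ x/n\big\}. \tag{7}
$$

For $\theta=(\theta_i)$, write $\mathbf X\theta=\sum_i\mathbf X_i\theta_i$ and $Q(\theta)=\mathbb E(\sum_i\langle X_i,\theta_i\rangle)^2$. Set $\nu=C_0p_0/n$, where $C_0$ is a large absolute constant.

**Lemma 8.** *Fix $L\ge1$. With probability at least $1-e^{-cn}$, for all $j$:*

*(a) $\|\mathbf X_j\|_2^2\le2$;*

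*(b) $\|(I-P_j)\mathbf X_j\|_{op}^2\le(4/L)\sum_{\ell>L/2}\xi_{j\ell}$;*

*(c) $\big|\|\mathbf X\theta\|^2-Q(\theta)\big|\le\frac12\big(Q(\theta)+\nu\|\theta\|^2\big)$ for all $\theta$ supported on $S\cup\{j\}$.*

*Proof.* Let $\Lambda$ be an orthogonal projection and $\tau=\mathbb E\|\Lambda X_j\|^2$. The covariance of $\mathbf X_j\Lambda$ has trace $\tau$ and operator norm at most $\tau/n$. By (6) with $x=0.08n$, we have $\|\mathbf X_j\Lambda\|_2^2\le2\tau$ with probability at least $1-e^{-0.08n}$. The choice $\Lambda=I$ gives (a).

For (b), let $\Lambda$ remove the first $\lfloor L/2\rfloor$ eigenfunctions of $\Gamma_j$. By the Eckart–Young theorem, the squared singular values of $\mathbf X_j$ beyond the first $\lfloor L/2\rfloor$ sum to at most $\|\mathbf X_j\Lambda\|_2^2$. At least $L/2$ of them are no smaller than the $(L+1)$th, which gives (b).

For (c), let $\Gamma$ be the covariance of $X_{S\cup\{j\}}$ and apply (7) to $(\Gamma+\nu)^{-1/2}X_{S\cup\{j\}}$. Its covariance has operator norm at most $1$ and trace at most $2p_0/\nu=2n/C_0$. For large $C_0$ and $x=c'n$ with $c'$ small, the right side of (7) is at most $1/2$. This is (c). A union bound over $j$, using $\log p\le cn$, completes the proof. ∎

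### A.2 Proposition 1

*Proof.* Condition on features satisfying Lemma 8(a). Then $\mathbf X_j^*\mathbf E$ is Gaussian, and its covariance has trace at most $2\sigma^2/n$. By (6) with $x=2\log p$, we have $\max_j\|\mathbf X_j^*\mathbf E\|_2\le\lambda_1$ with probability at least $1-1/p$. Comparing (3) at $\hat B$ and at $B$ gives

$$
\tfrac12\|\hat{\mathbf F}-\mathbf F\|_2^2\le\lambda_1\sum_j\big(\|\hat B_j-B_j\|_2+\|B_j\|_2-\|\hat B_j\|_2\big)+\tfrac{\lambda_2}2\sum_j\|B_j\|_2^2 .
$$

The triangle inequality concludes the proof. ∎

### A.3 Theorem 2

Condition on the features, and let $P_T$ project on $\sum_{j\in T}V_j$. The covariance of $P_T\mathbf E$ has trace at most $|T|L\sigma^2/n$ and operator norm at most $\sigma^2/n$. Apply (6) with $x=3|T|\log p$ and sum over nonempty $T$. With probability at least $1-1/p$,

$$
\|P_T\mathbf E\|_2^2\le\mu^2|T|\qquad\text{for all }T. \tag{8}
$$

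The next lemma holds for all projections at once, so it applies to the data-dependent $H_t$. The determinantal identity in its proof is known (Dereziński et al., 2020), and we include a derivation.

**Lemma 9.** *Assume (8). Let $H$ be an orthogonal projection of rank at most $K$, with $K\ge1$. Let $\Delta=\sum_j\Delta_j$, where $\Delta_j:\mathbb L^2(\mathcal T)\to V_j$. Then*

$$
\langle\mathbf E,\Delta\rangle\le\mu\Big(\sqrt K\,\|\Delta\|_2+\sum_j\|(I-H)\Delta_j\|_*\Big).
$$

*Proof.* We may assume $\Delta\ne0$. For each $j$, choose an orthonormal basis of $\operatorname{range}(\Delta_j^*)$ that diagonalizes $\Delta_j^*(I-H)\Delta_j$. Pooling these bases gives $\Delta=\sum_ix_i\langle h_i,\cdot\rangle$, a finite sum in which the $h_i$ are unit vectors, each $x_i$ lies in some $V_j$, and

$$
\sum_i\|(I-H)x_i\|=\sum_j\|(I-H)\Delta_j\|_* .
$$

Fix $\varepsilon,\tau>0$. Put $d_i=\|(I-H)x_i\|+\varepsilon$ and $d=\sum_id_i$. Let $A$ be the matrix with columns $\sqrt{\tau/d_i}\,x_i$, and let $W$ be the operator with rows $\sqrt{d_i/\tau}\,h_i$. Then $\Delta=AW$ and $\|W\|_2^2=d/\tau$.

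Set $G=AA^\top$ and $\Pi=G(I+G)^{-1}$. Since $\Pi\preceq I$ and $\Pi\preceq G$,

$$
\operatorname{tr}\Pi\le K+\operatorname{tr}\big((I-H)G\big)\le K+\tau d .
$$

For a set $U$ of columns, let $\Pi_U$ project on their span. We have $\sum_U\det(A_U^\top A_U)=\det(I+G)$. Apply this identity also to $A$ with an extra column $e$, and subtract:

$$
\sum_U\det(A_U^\top A_U)\,\|(I-\Pi_U)e\|^2=\det(I+G+ee^\top)-\det(I+G)=\det(I+G)\,e^\top(I+G)^{-1}e .
$$

Hence $\Pi$ is the average of $\Pi_U$ under weights proportional to $\det(A_U^\top A_U)$. A set of positive weight has $\operatorname{tr}\Pi_U=|U|$, and its span lies in a sum of at most $|U|$ spaces $V_j$. By (8),

$$
\langle\mathbf E,\Pi\mathbf E\rangle\le\mu^2\operatorname{tr}\Pi\le\mu^2(K+\tau d).
$$

Finally, $\langle\mathbf E,\Delta\rangle=\langle\Pi\mathbf E,\Delta\rangle+\langle A^\top(I-\Pi)\mathbf E,W\rangle$, and $\Pi^2+(I-\Pi)G(I-\Pi)=\Pi$. The Cauchy–Schwarz inequality gives

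$$
\langle\mathbf E,\Delta\rangle^2\le\mu^2(K+\tau d)\big(\|\Delta\|_2^2+d/\tau\big).
$$

At $\tau=\sqrt K/\|\Delta\|_2$, the right side equals $\mu^2(\sqrt K\|\Delta\|_2+d)^2$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 2.* Work on the event (8). Define

$$
f_j^\circ=P_j\mathbf X_jB_j^*,\qquad\mathbf F^\circ=\sum_jf_j^\circ,\qquad b_t=\|\hat{\mathbf F}_t-\mathbf F^\circ\|_2,\qquad\pi_t(f)=\sum_j\|(I-H_t)f_j\|_* .
$$

The ranks of the $f_j^\circ$ sum to at most $K$, so $\mathbf F^\circ$ has rank at most $K$. By Eckart–Young, $\|(I-H_t)\hat{\mathbf F}_t\|_2\le b_t$. Hence $\|(I-H_t)\mathbf F^\circ\|_2\le2b_t$.

Each row of $(I-H_t)f_j^\circ$ lies in $\operatorname{range}(B_j)$. Applying $\rho$-independence row by row,

$$
\pi_t(f^\circ)\le\sqrt K\Big(\sum_j\|(I-H_t)f_j^\circ\|_2^2\Big)^{1/2}\le\sqrt{K/\rho}\;\|(I-H_t)\mathbf F^\circ\|_2\le2\sqrt{K/\rho}\;b_t .
$$

Suppose that (4) is solved to accuracy $\mu^2$, and compare its values at $\hat f$ and $f^\circ$. With $\Delta=\hat{\mathbf F}_{t+1}-\mathbf F^\circ$,

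$$
b_{t+1}^2\le2\langle\mathbf E,\Delta\rangle+2\beta_Lb_{t+1}+2\mu\big(\pi_t(f^\circ)-\pi_t(\hat f)\big)+\mu^2 .
$$

Lemma 9 bounds $\langle\mathbf E,\Delta\rangle$ by $\mu(\sqrt Kb_{t+1}+\pi_t(\hat f)+\pi_t(f^\circ))$. Put $a=\beta_L+\mu\sqrt{K/\rho}$ and note that $\rho\le1$. We obtain

$$
b_{t+1}^2\le2ab_{t+1}+8ab_t+a^2,\qquad\text{so}\qquad b_{t+1}/a\le1+\sqrt{2+8b_t/a}.
$$

Thus $y_t=\max\{1,b_t/(16a)\}$ satisfies $y_{t+1}\le\sqrt{y_t}$. Also $b_0\le\|\mathbf F\|_2+\beta_L$, so $y_0\le2+\|\mathbf F\|_2/\mu$. For the stated $t$, we have $y_t\le2$ and hence $b_t\le32a$. Adding $\|\mathbf F^\circ-\mathbf F\|_2=\beta_L$ proves the theorem. ∎

## Appendix B. Asymptotic results

### B.1 Theorem 4

*Proof.* Work on the event of Lemma 8(c), and choose $C$ so that $\eta\ge2M\nu$. Fix $T\subset S$, and let $\mathcal N$ denote the numerator in (2).

*Inactive features are rejected.* Let $j\notin S$, and take any $u,v,w$. Set $v_i=0$ for $i\notin T$. Define $\theta_j=u$ and $\theta_i=-B_i^*w-v_i$ for $i\in S$. Then $\mathbf X\theta=\mathbf X_ju-\mathbf Fw-\mathbf X_Tv$.

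Since $\|(\hat{\mathbf F}-\mathbf F)w\|^2\le\eta\|w\|^2$, we have $\|\mathbf X\theta\|^2\le2\mathcal N$. Since $\|\theta\|^2\le2M(\|u\|^2+\|v\|^2+\|w\|^2)$, we have $\nu\|\theta\|^2\le\mathcal N$. Using Lemma 8(c), then **B**, then Lemma 8(c) again,

$$
3\mathcal N\ge\|\mathbf X\theta\|^2+\nu\|\theta\|^2\ge\tfrac12\big(Q(\theta)+\nu\|\theta\|^2\big)\ge\tfrac\delta2\big(\mathbb E\langle X_j,u\rangle^2+\nu\|u\|^2\big)\ge\tfrac\delta3\|\mathbf X_ju\|^2 .
$$

Therefore

$$
D(j\mid T)\ge\delta/9\qquad\text{for }j\notin S. \tag{9}
$$

By induction, the algorithm never leaves $S$.

*Some active feature is accepted.* Suppose that $J=S\setminus T$ meets $S_{free}$ and that $\Omega=\Omega(\eta)\le1/2$. Note that $\Omega>0$ because $\eta>0$. There are $j\in J$ and $w$ with $q=\langle w,C_jw\rangle>0$ and

$$
\langle w,C_{J\setminus j}w\rangle+\eta\|w\|^2\le2\Omega q .
$$

Choose $u=B_j^*w$ and $v_i=-B_i^*w$ for $i\in T$. Then

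$$
\mathbf X_ju-\mathbf Fw-\mathbf X_Tv=-\sum_{i\in J\setminus j}\mathbf X_iB_i^*w .
$$

By Lemma 8(c) and **A**, this vector has squared norm at most $\frac32\kappa_1\langle w,C_{J\setminus j}w\rangle+\frac14\eta\|w\|^2$. Also $\|u\|^2+\|v\|^2+\|w\|^2\le M\|w\|^2$. Hence

$$
\mathcal N\le3\kappa_1\langle w,C_{J\setminus j}w\rangle+\big(\tfrac52+M\big)\eta\|w\|^2\le8(\kappa_1+M)\,\Omega q .
$$

For the denominator, Lemma 8(c) gives

$$
\|\mathbf X_ju\|^2\ge\tfrac12q-\tfrac14\eta\|w\|^2\ge\tfrac12(1-\Omega)q\ge q/4 .
$$

Therefore

$$
\min_{j\in S\setminus T}D(j\mid T)\le32(\kappa_1+M)\,\Omega(\eta). \tag{10}
$$

Under the assumption on $\delta$, we have $\Omega\le1/2$ and the right side of (10) is at most $\delta/10$. So the algorithm cannot stop while a free feature is missing. ∎

### B.2 Theorem 5

The construction resembles Gaussian knockoffs (Candès et al., 2018), with copies chosen to preserve the regression function.

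*Proof. Construction.* Let $W$ be an isonormal Gaussian process on $\mathbb L^2(\mathcal T)$, independent of $X_S$. Let $\mathcal W$ be the $\sigma$-field generated by $X_{S\setminus J}$ and by the variables $\langle F,w\rangle+\sqrt\eta\,W(w)$, for all $w$. Write

$$
X_J=\mathbb E[X_J\mid\mathcal W]+\zeta,
$$

where $\zeta$ is Gaussian and independent of $\mathcal W$. Take independent copies $\zeta^1,\dots,\zeta^N$ of $\zeta$, independent of $\mathcal W$, and set $X_J^a=\mathbb E[X_J\mid\mathcal W]+\zeta^a$. For each $a$, the pair $(X_{S\setminus J},X_J^a)$ has the law of $X_S$.

Use $X_{S\setminus J},X_J^1,\dots,X_J^N$ as features. There are at most $p$ of them, and we fill any remaining positions with independent features. Under hypothesis $a$, the active features are $(X_{S\setminus J},X_J^a)$, and $F^a$ denotes the regression function. The law of the features does not depend on $a$.

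*Margin.* Let $a'\ne a$ and $j\in J$. The variable $\langle\zeta_j^{a'},u\rangle$ is independent of the active features and of $\mathcal W$. So the left side of **B** for $X_j^{a'}$ is at least

$$
\mathbb E\langle\zeta_j,u\rangle^2=\inf_{v,w}\Big\{\mathbb E\big(\langle X_j,u\rangle-\langle F,w\rangle-\langle X_{S\setminus J},v\rangle\big)^2+\eta\|w\|^2\Big\}.
$$

Put $x=\Gamma_j^{1/2}u$ and $y=\Gamma_j^{1/2}B_j^*w$, so that $\|y\|^2=\langle w,C_jw\rangle$. By **A** and $\kappa_0\le1$, the expression in braces is at least

$$
\kappa_0\big(\|x-y\|^2+\langle w,C_{J\setminus j}w\rangle+\eta\|w\|^2\big)\ge\kappa_0\big(\|x-y\|^2+\Omega_J(\eta)\|y\|^2\big)\ge\frac{\kappa_0\,\Omega_J(\eta)}{1+\Omega_J(\eta)}\,\|x\|^2 .
$$

Since $\|x\|^2=\mathbb E\langle X_j,u\rangle^2$, all $N$ hypotheses belong to $\mathcal D(p,\delta)$.

*Divergence.* We have $F^a-F^{a'}=\sum_{j\in J}B_j(\zeta_j^a-\zeta_j^{a'})$. Hence, for every $h$,

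$$
\mathbb E\langle F^a-F^{a'},h\rangle^2=2\operatorname{Var}(\langle F,h\rangle\mid\mathcal W)\le2\inf_w\big\{\mathbb E\langle F,h-w\rangle^2+\eta\|w\|^2\big\}.
$$

The infimum is $0$ if $\eta=0$, and it equals $\langle h,\eta G_F(G_F+\eta)^{-1}h\rangle$ otherwise.

Given the features, the hypotheses are Gaussian shifts with common covariance $\Sigma$. The Kullback–Leibler divergence between the two laws of the sample is therefore

$$
\frac n2\sum_k\sigma_k^{-1}\,\mathbb E\langle F^a-F^{a'},e_k\rangle^2\le n\,\mathcal I(\eta).
$$

The $N$ active sets are distinct, so Fano's inequality gives the result. ∎

### B.3 Theorem 3

*Proof.* (i) For large $n$, Proposition 1 applies and gives $\|\hat{\mathbf F}-\mathbf F\|_2^2=O(\lambda_1)\le\eta$. Also $\eta\ge CMp_0/n$ for large $n$, and $\Omega(\eta)\to0$. None of these bounds depends on the design. Theorem 4 gives the claim.

(ii) Use the construction of B.2 with $J=S_{ent}$, $\eta=0$ and $\delta_0=\kappa_0\Omega_J(0)/(1+\Omega_J(0))>0$. Then $F^a=F^{a'}$ almost surely, so the data have the same law under all $N$ hypotheses. Under hypothesis $a$, the event in the statement requires $\hat S$ to meet copy $a$ of $J$ and no other copy. These $N$ events are disjoint, so one of them has probability at most $1/N$. ∎

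### B.4 Corollary 6 and inequality (5)

*Proof.* (i) The operator $G_F$ has finite rank, and its range lies in $\operatorname{range}(\Sigma^{1/2})$. Since $\eta G_F(G_F+\eta)^{-1}$ is at most $\eta$ times the projection on that range, $\mathcal I(\eta)\le C\eta$. For a singleton $J=\{j\}$, we have $\Omega_J(\eta)=\eta/\|C_j\|_{op}$. Apply Theorem 5 with $\eta$ a small multiple of $\log p/n$.

(ii), (iii) In finite rank, a set $J$ that is not entangled contains some $j$ with $\operatorname{range}(C_j)\not\subset\operatorname{range}(C_{J\setminus j})$. So there is $w$ with $C_{J\setminus j}w=0$ and $\langle w,C_jw\rangle>0$. Hence $\Omega(\eta)\le C\eta$.

By Lemma 8(b), $\beta_L^2\le CL^{-1}\max_{j\in S}\sum_{\ell>L/2}\xi_{j\ell}$. Take $L=\lceil n^{1/(\alpha+1)}\rceil$ under polynomial decay, and $L=\lceil C\log n\rceil$ under geometric decay. In both cases, $\beta_L^2+\mu^2$ is bounded by a multiple of the stated rate. By Theorem 4, it suffices to find a fit with squared error $O(\beta_L^2+\mu^2)$.

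If the ranges are independent, they are $\rho$-independent for some $\rho>0$, being finite-dimensional. Theorem 2 with $K=\sum_j\operatorname{rank}B_j$ then supplies such a fit. It needs $O(\log\log n)$ rounds, because $\|\mathbf F\|_2=O(1)$ by Lemma 8(a).

In general, take $\hat{\mathbf F}=P_T\mathbf Y$, where $T$ minimizes $\|(I-P_T)\mathbf Y\|_2$ among sets of size $p_0$. Then $\|\mathbf Y-\hat{\mathbf F}\|_2\le\|\mathbf Y-\mathbf F^\circ\|_2$. Expanding the squares and applying (8) to $T\cup S$ gives $\|\hat{\mathbf F}-\mathbf F^\circ\|_2\le2(\beta_L+\mu\sqrt{2p_0})$.

To prove (5), fix $j\in S$ and let $y$ be a leading unit eigenvector of $C_j$. It lies in $\operatorname{range}(B_j)$. Let $w$ be its projection on the orthogonal complement of the ranges of the other surfaces. Then $C_iw=0$ for $i\ne j$, and $\langle w,y\rangle=\|w\|^2\ge\rho$. Hence

$$
\langle w,C_jw\rangle\ge\|C_j\|_{op}\langle w,y\rangle^2\ge\rho\,\|C_j\|_{op}\|w\|^2 .
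$$

Using this $w$ in the definition of $\Omega_J$ gives (5). ∎

### B.5 Proposition 7

*Proof.* For $m\ge1$, set $w_j=m^{-1}\sum_{k\le m}k^{\gamma_1}g_{jk1}\Upsilon_k$. Then $\|w_j\|^2\le m^{2\gamma_1-1}$, and

$$
\langle B_i^*w_j,\Xi_{i\ell}\rangle=\ell^{-\gamma_2}\,m^{-1}\sum_{k\le m}g_{ik\ell}\,g_{jk1}.
$$

This equals $1$ for $(i,\ell)=(j,1)$, so $\langle w_j,C_jw_j\rangle\ge\xi_{j1}$. For $i\ne j$,

$$
\mathbb E\langle w_j,C_iw_j\rangle=m^{-1}\sum_\ell\xi_{i\ell}\,\ell^{-2\gamma_2}\le1/m .
$$

Apply Markov's inequality to the sum over all pairs $i\ne j$. With probability at least $1-\varepsilon$,

$$
\max_J\Omega_J(\eta)\le\frac{p_0^2/(\varepsilon m)+\eta\,m^{2\gamma_1-1}}{\min_{j\in S}\xi_{j1}} .
$$

Taking $\eta=0$, then $m\to\infty$ and $\varepsilon\to0$, proves the first claim. Taking $m=\lceil\eta^{-1/(2\gamma_1)}\rceil$ proves the second. ∎

### B.6 The stopping rule

*Proof.* Assume $S_{ent}=\emptyset$, and work on the events used in B.3. By (9) and (10), for large $n$ the minimizer of $D(j\mid T)$ is active whenever $T\subsetneq S$. Taking $U=(B_j^*)_{j\in S}$ gives

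$$
r(S)\le\eta\Big(1+\sum_j\|B_j\|_2^2\Big)\le\sqrt\eta\qquad\text{for large }n .
$$

It remains to exclude early stopping. Let $T\subsetneq S$ and $j\in S\setminus T$, and let $w$ be a leading unit eigenvector of $C_j$. With $U$ attaining $r(T)$, put $v=Uw$ and $\theta_i=B_i^*w-v_i$ for $i\in S$, where $v_i=0$ outside $T$. Then

$$
\|\mathbf X\theta\|^2\le2\|\hat{\mathbf F}w-\mathbf X_Tv\|^2+2\eta,\qquad\nu\|\theta\|^2\le\eta+\eta\|v\|^2 .
$$

By Lemma 8(c) and **A**,

$$
2r(T)+3\eta\ge\|\mathbf X\theta\|^2+\nu\|\theta\|^2\ge\tfrac12Q(\theta)\ge\tfrac12\kappa_0\|C_j\|_{op}.
$$

So $r(T)>\sqrt\eta$ for large $n$, and the algorithm stops exactly at $S$. ∎
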